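# Tight conditional lower bounds for computing fixed-complexity polyhedral Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to find an $\epsilon$-robust polyhedral Lyapunov function with $m$ pieces for a hybrid linear system in dimension $d$, where $m>d$ are fixed and the domains of the modes may overlap. The counterexample-guided algorithm of Berger and Sankaranarayanan has the bound $\epsilon^{-m^2d^2\log m}$, and a plain grid search tries $O(\epsilon^{-md})$ candidates. We first prove that, under the Strong Exponential Time Hypothesis, every algorithm with a fixed polynomial dependence on the size of the system has an exponent of at least $(1-o(1))md$ in $1/\epsilon$, as $d\to\infty$. This holds even if a Lyapunov function with $2m$ pieces is supplied. We then determine the order of the optimal exponent in every dimension, for large $m$, under the Exponential Time Hypothesis. It is bounded for $d=2$, of order $\sqrt m$ for $d=3$, and of order $md$ for $d\ge4$.

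## I. Introduction

A polyhedral Lyapunov function is a maximum of linear functions that decreases along the trajectories of a system. Such a certificate can be checked by linear programming, and it is most useful when it has few pieces. This motivates searching for one with a prescribed number $m$ of pieces.

Berger and Sankaranarayanan [1] studied this problem for hybrid linear systems in $\mathbb R^d$. They gave an NP-hardness reduction in which $d$ grows with the instance. They also gave a counterexample-guided algorithm that either finds a Lyapunov function or concludes that none survives all $\epsilon$-perturbations of its coefficients. Their complexity bound is
$$m^{m^2d^2\log(1/\epsilon)}=\epsilon^{-m^2d^2\log m}.$$
Trying all coefficients on a grid lowers the exponent to $md$. One may hope for much more, since for linearly parametrized templates the number of cutting-plane iterations is logarithmic in $1/\epsilon$ [2].

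In this paper, we first show that the exponent $md$ is asymptotically optimal, including its leading constant, under the Strong Exponential Time Hypothesis (SETH). Our hard systems are all stable and come with a Lyapunov function with at most $2m$ pieces. The difficulty is therefore caused by the limit on the number of pieces.

Next, we treat each fixed dimension. Under the weaker Exponential Time Hypothesis (ETH), and for large $m$, the optimal exponent of $(\text{size of the system})/\epsilon$ in the running time is as follows.

| Dimension | $d=2$ | $d=3$ | $4\le d<m$ |
|---|---|---|---|
| Exponent | $O(1)$ | $\Theta(\sqrt m)$ | $\Theta(md)$ |

The upper bounds are unconditional. The lower bounds apply to all deterministic algorithms and allow an arbitrary prefactor depending on $m$ and $d$. They use many modes with overlapping domains, as the model of [1] permits.

*Comparison with the literature.* Kousoulidis and Forni [3] compute polyhedral functions of fixed complexity by a local search, which may fail. The algorithm in [4] has guarantees but does not limit the number of pieces. Ahmadi and Jungers [5] show that this number has no a priori bound. We know of no earlier running-time lower bound for the problem of [1] with $m$ and $d$ fixed. The related problem of separating two point sets by a polyhedron with few facets is NP-hard [6]. Gottlieb et al. [7] prove ETH lower bounds for its version with a margin, in a dimension that grows with the instance.

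The closest work in technique is that of Cohen-Addad et al. [8]. For $k$-median with penalties, they obtain the exponent $\Theta(\sqrt k)$ in the plane and $\Omega(k)$ in space. In low dimensions we follow their plan, which combines the moment curve, grid tiling [9] and planar separators [10]. Their centers come from a given finite list, whereas our pieces are continuous and must be made discrete by the dynamics. Grouping Boolean variables into blocks is also standard; see, e.g., [11]. The main new step is a layout in which almost all of the $md$ coefficients carry $\log_2(1/\epsilon)-O(1)$ independent bits each.

*Organization.* Section II states the problem and the results. Section III proves the sharp bound in high dimension, and Section IV treats low dimensions. The longer proofs are in the Appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Implicit constants may depend on $m$, $d$ and other parameters declared fixed. Those in exponents and in Theorem 2 are absolute.

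## II. Preliminaries and Problem Description

### A. Hybrid linear systems

A system $\mathcal F$ is a finite list of *modes* $(\mathcal H_q,A_q)$. The *domain* $\mathcal H_q\subseteq\mathbb R^d$ is a closed cone given by rational linear inequalities, and $A_q\in\mathbb Q^{d\times d}$. The dynamics is $\dot x\in\mathcal F(x)=\{A_qx:x\in\mathcal H_q\}$. We denote the bit size of $\mathcal F$ by $|\mathcal F|$.

### B. Polyhedral Lyapunov functions

A tuple of *pieces* $c_1,\dots,c_m\in\mathbb R^d$ defines $V(x)=\max_ic_i^\top x$. The piece $c_i$ is *active* at $x$ if $c_i^\top x=V(x)$. The tuple is *valid* if it satisfies the Lyapunov conditions of [1]:

- (C1) $V(x)>0$ for all $x\ne0$;
- (C2) $c_i^\top v<0$ whenever $x\neq0$, $v\in\mathcal F(x)$ and $c_i$ is active at $x$.

Condition (C1) forces $m>d$. A tuple is *$\epsilon$-robust* if every tuple within distance $\epsilon$ of it in $\mathbb R^{md}$ is valid and lies in $[-1,1]^{md}$.

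For fixed $m>d\ge2$, the problem $\mathrm{Robust}(m,d)$ has inputs $\mathcal F$ and $\epsilon$, with $1/\epsilon$ a positive integer. An algorithm must accept if there is an $\epsilon$-robust $m$-tuple, and reject if there is no valid $m$-tuple. Otherwise, either answer is allowed. Any algorithm with the guarantee of [1] solves this problem. Let $e(m,d)$ be the infimum of all $e$ for which it can be solved in time $O((|\mathcal F|/\epsilon)^e)$.

### C. Main results

ETH states that 3-SAT with $n$ variables has no $O(2^{\zeta n})$ algorithm, for some $\zeta\in(0,1)$. SETH states that for every $\alpha>0$ there is $r$ such that $r$-SAT has no $O(2^{(1-\alpha)n})$ algorithm [12].

**Theorem 1.**

(a) $\mathrm{Robust}(m,d)$ can be solved in time $O\big(\epsilon^{-md}(|\mathcal F|+\log\frac1\epsilon)^{O(1)}\big)$.

(b) Assume SETH. For every $\gamma\in(0,1)$ there are $\beta>0$ and $d_0$ such that, for all $m>d\ge d_0$, $\mathrm{Robust}(m,d)$ cannot be solved in time
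$$O\big(\epsilon^{-(1-\gamma)md}\,|\mathcal F|^{\beta md}\big).$$
This holds even if the domains are full-dimensional and cover $\mathbb R^d$, and a valid tuple with at most $2m$ pieces is part of the input.

**Theorem 2.**

(a) It holds that $e(m,2)=O(1)$, $e(m,3)=O(\sqrt m)$ and $e(m,d)\le md+O(1)$.

(b) Assume ETH. There are $\beta>0$ and $m_0$ such that, for all $m\ge m_0$,
$$e(m,3)\ge\beta\sqrt m\qquad\text{and}\qquad e(m,d)\ge\beta md\quad(4\le d<m).$$

An algorithm that decides exactly whether a valid $m$-tuple exists also solves $\mathrm{Robust}(m,d)$. Hence Theorem 2(b) also bounds the exponent of $|\mathcal F|$ for the exact problem.

*Proof of Theorem 1(a):* Let $G=\frac{\epsilon}{md}\mathbb Z^d\cap[-1,1]^d$. Rounding an $\epsilon$-robust tuple toward zero gives a valid tuple in $G^m$. Each of the $O(\epsilon^{-md})$ tuples in $G^m$ can be checked with the linear programs of [1, Section III-B]. ∎

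This also proves the last bound in Theorem 2(a).

### D. Building a system from tests

A *test* is a pair $(x,v)$ of rational vectors with $x\neq0$. A tuple *passes* it if every piece active at $x$ satisfies $c_i^\top v<0$. It passes *with margin* $\mu$ if every piece with $c_i^\top x\ge V(x)-\mu$ satisfies $c_i^\top v\le-\mu$.

For an open cone $K=\{c:c^\top v_l<0\text{ for all }l\}$, we write $[x;K]$ for the set of tests $(x,v_l)$. These tests require every piece active at $x$ to lie in $K$.

**Lemma 3.** Fix an integer $B\ge1$. Given tests whose vectors have norm at most $B$, and a rational $\mu\in(0,1]$, one can construct $\epsilon=\Theta(\mu)$ and a system $\mathcal F$ with the following properties.

(i) It has one mode per test and one further mode. Its domains are full-dimensional and cover $\mathbb R^d$.

(ii) Every valid tuple passes all tests.

(iii) Suppose that a tuple $c$, of any length, has $\|c_i\|\le B$, satisfies $V(z)\ge\mu\|z\|$ for all $z$, and passes all tests with margin $\mu$. Then $c/(2B)$ is $\epsilon$-robust.

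*Proof:* Let $1/\epsilon=\lceil20B^2/\mu\rceil$. Take the mode $(\mathbb R^d,-I)$ and, for each test $(x,v)$, the mode
$$\mathcal H=\{\lambda(x+u):\lambda\ge0,\ u\perp x,\ \|u\|_\infty\le\epsilon/d\},\qquad A=vx^\top/\|x\|^2 .$$
Property (i) is clear, and (ii) follows from $A(x+u)=v$.

For (iii), let $\|c_i'-c_i\|\le2B\epsilon$ for all $i$. Then $\|c_i'\|\le2B$ and $\max_i c_i'^\top z\ge(\mu-2B\epsilon)\|z\|$. This gives (C1), and (C2) for the mode $-I$. In the mode of a test,
$$|c_i'^\top(x+u)-c_i^\top x|\le4B^2\epsilon\le\mu/5 .$$
So if $c_i'$ is active at $x+u$, then $c_i^\top x\ge V(x)-\mu$, and $c_i'^\top v\le-\mu+2B^2\epsilon<0$. ∎

## III. Optimality of Grid Search

The reduction has two phases. First, we make the coefficients of the pieces act as a matrix of unknowns subject to certain disjunctions. Second, we store a Boolean assignment in this matrix with almost no waste.

### A. Simulation phase

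Fix $h\ge1$ such that $s=d-2h-3\ge1$, and let $k=m-2$. Consider a matrix $Y$ with rows $y_1,\dots,y_k\in\mathbb R^s$, and an integer $L\ge2$. A *threshold clause* is a condition
$$\bigvee_{j\in J}\ \big(w^\top y_j\ge t_j\big),\tag{1}$$
where $J\subseteq[k]$, $1\le|J|\le h$, $0\ne w\in\{0,1\}^s\cup\{0,-1\}^s$, and the $t_j$ are integers in $[-L,L]$. Its *relaxation* replaces each $t_j$ by $t_j-\theta$, where $\theta=1/(4s)$.

**Lemma 4.** From $N\geq1$ threshold clauses one can construct, in time $O(N\log^{O(1)}L)$, a pair $(\mathcal F,\epsilon)$ as in Lemma 3, with $1/\epsilon=O(L)$, such that:

(i) if some $Y\in[-L,L]^{k\times s}$ satisfies the clauses, there is an $\epsilon$-robust $m$-tuple;

(ii) if there is a valid $m$-tuple, some real $Y$ satisfies the relaxed clauses;

(iii) an explicit tuple with $2m-2$ pieces is valid.

*Proof:* See Appendix A. ∎

### B. Placement phase

All rows in (1) are read through the same vector $w$, because the Lyapunov conditions compare all pieces at the same state. A clause can still read different columns in different rows if the other entries selected by $w$ are zero.

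**Example 1.** Let $y_1=(u,0)$, $y_2=(-u,0)$, $y_3=(0,u')$ and $y_4=(0,-u')$, with $u,u'$ integers. With $w=(1,1)$ and thresholds $(4,-2,6,-4)$, clause (1) says exactly that $(u,u')\ne(3,5)$.

In this example, half of the entries are zero and half of the others are redundant. To reach the exponent $md$, both losses must be made arbitrarily small. The next lemma deals with the zeros.

Fix $\Delta\ge1$ and a power of two $T$. A *slot* is a pair $(\rho,a)\in[T]\times[T]^\Delta$. It is *blank* if $\rho$ is one of the components of $a$. At most a fraction $\Delta/T$ of the slots are blank.

**Lemma 5.** Given a graph with $n$ vertices and maximum degree at most $\Delta$, one can find in polynomial time a set $X$ of at most $\Delta n/T+O(\sqrt n)$ vertices, and a nonblank slot $(\rho(u),a(u))$ for each vertex $u\notin X$, such that:

(i) each slot receives at most $n/T^{\Delta+1}$ vertices;

(ii) $(\rho(u),a(u'))$ is blank whenever $u,u'\notin X$ are adjacent.

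*Proof:* Attach new leaves so that every original vertex has exactly $\Delta$ neighbors, listed in a fixed order. Give all vertices uniform, $(2\Delta+2)$-wise independent colors in $[T]$. For an original vertex $u$, let $\rho(u)$ be its color and $a(u)$ the list of its neighbors' colors. Then (ii) holds, and the slot of $u$ is uniformly distributed.

Put into $X$ the vertices in blank slots. Their expected number is at most $\Delta n/T$. Also put into $X$ the excess over $\lfloor n/T^{\Delta+1}\rfloor$ in every other slot. Vertices at distance at least three have independent slots, so the load of a slot has mean $n/T^{\Delta+1}$ and variance $O(n)$. The expected total excess is therefore $O(\sqrt n)$.

To derandomize, take a binary field of size $O(n)$ with at least $\max\{T,(\Delta+1)n\}$ elements. The colors can be generated in the usual way, by evaluating a random polynomial of degree at most $2\Delta+1$ at distinct points and keeping $\log_2T$ bits. We try all these polynomials and keep the smallest $X$. ∎

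### C. Overall reduction

We use the sparsification lemma [12], [13]. For every $r$ and $\alpha>0$, an $r$-CNF formula on $n$ variables can be written, in time $2^{\alpha n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\alpha n}$ $r$-CNF formulas on the same variables. In each of them, every variable occurs a number of times bounded in terms of $r$ and $\alpha$.

**Proposition 6.** For every $r\ge3$ and $\alpha\in(0,\frac12)$ there are $h$ and $d_0$ with the following property. If $m>d\ge d_0$ and $\mathrm{Robust}(m,d)$ can be solved in time $O(\epsilon^{-e}|\mathcal F|^{e'})$, with $e,e'\geq0$, on the instances of Lemma 4, then $r$-SAT can be solved in time $2^{\nu n+o(n)}$, where
$$\nu=2\alpha+\frac{e+(e'+1)h}{(1-\alpha)md}.\tag{2}$$

*Proof:* Sparsify the formula. In each resulting formula, call two variables adjacent if they share a clause. This graph has degree at most some $\Delta=\Delta(r,\alpha)$. Apply Lemma 5 with a power of two $T\ge\Delta/\alpha$, and try all assignments of $X$, discarding those that falsify a clause. We obtain at most $2^{2\alpha n+o(n)}$ formulas, each with $O(n)$ clauses and with all its variables placed in slots. We now encode one of them.

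*Layout.* Let $g=\lceil2/\alpha\rceil$, $h=rg$, and
$$R=\Big\lfloor\frac{m-2}{gT}\Big\rfloor,\qquad S=\Big\lfloor\frac{d-2h-3}{T^\Delta}\Big\rfloor,\qquad W=(g-1)RST^{\Delta+1}.$$
As $d\to\infty$, the ratio $W/(md)$ tends to $1-1/g$, uniformly in $m>d$. Choose $d_0$ so that $W\ge(1-\alpha)md$.

In $Y$, select disjoint *bands* of $g$ rows, $R$ bands for each $\rho\in[T]$. Select also distinct columns, $S$ for each $a\in[T]^\Delta$. A band and a column meet in a *cell* of $g$ entries. Thus each slot has $RS$ cells, which we call blank if the slot is blank.

Let $b=\lceil n/W\rceil$. By Lemma 5(i), the variables of each slot can be distributed among its cells, at most $(g-1)b$ per cell. Let
$$U=\{u\in\mathbb Z^g:\|u\|_\infty\le g2^b\},\qquad L=g2^b+1.$$
A *codeword* is a vector of $U$ whose entries sum to zero. It assigns values to the variables of a cell through the binary digits of $u_1,\dots,u_{g-1}$ modulo $2^b$. Every assignment has a codeword.

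*Clauses.* We impose three families of threshold clauses.

1. Entries of blank cells are zero, and entries of the other cells lie in $[-g2^b,g2^b]$. These are clauses with $|J|=1$.
2. Consider a nonblank cell with entries $z_1,\dots,z_g$, and $u\in U$. If $\sum_lu_l>0$, impose $\bigvee_l(-z_l\ge1-u_l)$. If $\sum_lu_l<0$, impose $\bigvee_l(z_l\ge u_l+1)$.
3. Consider a Boolean clause, with variables in cells $C_1,\dots,C_{r'}$, where $r'\le r$. By Lemma 5(ii), for $i\ne i'$ the band of $C_i$ meets the column of $C_{i'}$ in a blank cell. In particular, the bands are distinct, and so are the columns. Let $w$ be the indicator vector of these columns, and let $j(i,l)$ be the $l$-th row of the band of $C_i$. For every tuple of codewords $u^1,\dots,u^{r'}$ that falsifies the Boolean clause, impose
$$\bigvee_{i\in[r'],\,l\in[g]}\big(w^\top y_{j(i,l)}\ge u^i_l+1\big).$$

*Correctness.* Given a satisfying assignment, write its codewords in the nonblank cells and zero elsewhere. Families 1 and 2 hold. In family 3, $w^\top y_{j(i,l)}$ equals the $l$-th entry of $C_i$. Some $C_i$ holds a codeword different from $u^i$. As both have sum zero, it exceeds $u^i$ in some entry, so the clause holds.

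Conversely, let $Y$ satisfy the relaxed clauses, and round its entries to the nearest integers. Before rounding, blank entries have absolute value at most $\theta$. So every satisfied relaxed inequality gives the corresponding inequality on a single entry, with error at most $s\theta=1/4$. Rounding removes this error. By family 1, every rounded nonblank cell holds some $u\in U$. It is a codeword, since otherwise it would violate its own clause in family 2. In the same way, family 3 shows that these codewords falsify no Boolean clause.

By Lemma 4, one call to $\mathrm{Robust}(m,d)$ therefore decides the formula. There are $O(nL^h)$ threshold clauses, so
$$1/\epsilon=O(2^{n/W}),\qquad|\mathcal F|\le2^{hn/W}\mathrm{poly}(n).$$
The second bound also holds for the construction time. Summing over all formulas gives (2). ∎

### D. Complexity analysis

*Proof of Theorem 1(b):* Let $\alpha=\gamma/10$. Take $r\geq3$ from SETH for this $\alpha$, and take $h,d_0$ from Proposition 6. Let $\beta=\alpha/(2h)$, and enlarge $d_0$ so that $h\le\alpha md/2$. For $e=(1-\gamma)md$ and $e'=\beta md$, we get
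$$\nu\le2\alpha+\frac{1-9\alpha}{1-\alpha}\le1-6\alpha,$$
contradicting SETH. The restrictions on the instances follow from Lemmas 3(i) and 4(iii). ∎

**Corollary 7.** Under ETH, there are $\beta_1>0$ and $d_1$ such that $e(m,d)\ge\beta_1md$ for all $m>d\ge d_1$.

*Proof:* Apply Proposition 6 with $r=3$, $\alpha=\zeta/4$ and $e=e'=\beta_1md$. Then $\nu\le\zeta/2+2\beta_1(h+1)+2h/(md)$. This is less than $\zeta$ for small $\beta_1$ and large $d_1$. ∎

## IV. Low Dimensions

### A. A faster algorithm in dimensions two and three

For $d\le3$, the adjacency graph of the facets of a sublevel set is planar. This allows dynamic programming, once validity is expressed by local conditions.

**Proposition 8.** It holds that $e(m,2)=O(1)$ and $e(m,3)=O(\sqrt m)$.

*Proof:* See Appendix B. ∎

### B. Constraints along the edges of a polytope

Lemma 4 reserves $2h+3$ coordinates for fixing the scale and selecting pieces. In low dimensions, we instead store information in small displacements of the vertices of a fixed polytope.

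Let $P\subset\mathbb R^d$ be a polytope with $m$ rational vertices $p_i$ and with $0$ in its interior. For an edge $ij$, let
$$\mathcal N_{ij}=\{x:\ p_i^\top x=p_j^\top x>p_l^\top x\ \text{ for all }l\ne i,j\}.$$
Note that $p_i^\top x>0$ on $\mathcal N_{ij}$. Give each vertex a rational linear subspace $E_i$. Call an edge *neutral* if $\mathcal N_{ij}$ contains a rational vector orthogonal to $E_i+E_j$. These data form a *frame* if the neutral edges connect all vertices. In a frame, $p_i\notin E_i$.

We consider rational constraints of two types on vectors $y_i\in E_i$:
$$v^\top y_i\le\sigma,\tag{3}$$
$$v^\top y_i\le\sigma\quad\text{or}\quad x^\top(y_j-y_i)\ge\tau.\tag{4}$$
In both, $v^\top p_i=0$. In (4), we also require that $ij$ is an edge, $x\in\mathcal N_{ij}$ and $v^\top p_j=-1$.

**Lemma 9.** Fix a frame, a constant $B$, and a compact subset of each $\mathcal N_{ij}$. Consider $N\ge1$ constraints (3), (4) with $\|v\|,|\sigma|,|\tau|\le B$ and with $x$ in these subsets. For every sufficiently small rational $\delta>0$, one can construct a system with $O(N)$ modes and $\epsilon=\Theta(\delta^2)$, using $O(1)$ arithmetic operations per mode, such that:

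(i) if the constraints have a solution with $y_i\in E_i$ and $\|y_i\|\le B$, there is an $\epsilon$-robust $m$-tuple;

(ii) if there is a valid $m$-tuple, some $y_i\in E_i$ satisfy the constraints with error $O(\delta)$.

*Proof:* See Appendix C. ∎

### C. Matching lower bounds

In *Grid Tiling with $\le$* [9], we are given nonempty sets $S_{ij}\subseteq[n]^2$ for $i,j\in[k]$. We must choose a pair from each set so that the first components are nondecreasing in $i$ and the second components are nondecreasing in $j$.

Under ETH, there is $\zeta'>0$ such that, for every sufficiently large fixed $k$, neither this problem nor $k$-Clique on $n$-vertex graphs can be solved in time $O(n^{\zeta'k})$. This is what the proofs of [14, Theorems 14.21, 14.28 and 14.30] establish. The first splits an instance of 3-Coloring into $k$ parts, and the other two are polynomial-time reductions that increase $k$ by at most a constant factor.

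**Proposition 10.** For fixed $m$ and $d$, the following problems reduce to $\mathrm{Robust}(m,d)$ in time $O(n^3)$, with $|\mathcal F|/\epsilon=O(n^{11})$:

(a) $(m-1)$-Clique, if $m>d\ge4$;

(b) Grid Tiling with $\le$ for $k=\lfloor\sqrt m/2\rfloor$, if $d=3$ and $m\ge16$.

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* Part (a) follows from Theorem 1(a) and Proposition 8. For large $m$, Proposition 10 gives $e(m,3)\ge\zeta'\lfloor\sqrt m/2\rfloor/11$, and $e(m,d)\ge\zeta'(m-1)/11$ for $d\ge4$. The latter bound is $\Omega(md)$ for $4\le d<d_1$, and Corollary 7 covers $d\ge d_1$. ∎

## V. Conclusions

The exponent $m^2d^2\log m$ of [1] can be lowered to $md$. Under SETH, this is optimal up to a factor $1-o(1)$ as $d\to\infty$. Under ETH, it is optimal up to a constant factor from dimension four on, while dimensions two and three admit faster algorithms. We leave open the leading constant for fixed $d$, and whether the same bounds hold for switched linear systems, in which every domain is $\mathbb R^d$.

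## Appendix

### A. Proof of Lemma 4

Write the coordinates of a vector as $x[0],\dots,x[d-1]$, and identify $x$ with the polynomial $x(t)=\sum_lx[l]t^l$. Let $p_j=(1,j,\dots,j^{d-1})$ for $0\le j\le k$, so that $p_j^\top x=x(j)$. Let $p_*=-\sum_jp_j$. Since $k+1\ge d$, the origin is interior to the convex hull of these $m$ points.

For $y\in\mathbb R^s$, let $\hat y\in\mathbb R^d$ have $y$ in its last $s$ coordinates and zero elsewhere. The tuple intended for $Y\in[-L,L]^{k\times s}$ is
$$c_0=p_0,\qquad c_*=p_*,\qquad c_j=p_j+\delta\hat y_j\quad(j\in[k]).\tag{5}$$
Here $\delta=\delta_0/L$, and the rational constant $\delta_0\le\frac12$ is so small that $V(z)\ge\Omega(1)\|z\|$ for all such tuples. Let $\eta=\kappa\delta$, where $\kappa\le\theta/2$ is a small rational constant. The error terms below have constants independent of $\kappa$.

*Tests.* For $j\in[k]$, let $K_j$ consist of the vectors $\lambda(p_j+z)$ with $\lambda>0$, $z[0]=0$, and
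$$|z[l]|<\eta\quad(1\le l\le2h+2),\qquad|z[l]|<1\quad(l>2h+2).$$
Define $K_0$ in the same way, with the bound $\eta$ for all $l\ge1$. Each cone is given by the inequalities $|c[l]-j^lc[0]|<(\text{bound})\cdot c[0]$. The cones are pairwise disjoint. The cone $K_+=\{c:c[0]>0,\ c[1]>c[0]/2\}$ contains $K_1,\dots,K_k$ and is disjoint from $K_0$.

For $0\le j\le k$, impose $[x_j;K_j]$, where $x_j(t)=1-\eta(t-j)^2$.

For a clause (1), interpolation gives a polynomial $f$ of degree at most $h$, with bounded coefficients, such that $\hat w+f$ vanishes at $0$ and equals $-\delta(t_j-\theta/2)$ at each $j\in J$. Impose $[x;K_+]$, where
$$x(t)=\hat w(t)+f(t)-\Lambda\prod_{j\in J\cup\{0\}}(t-j)^2+\Lambda'.$$
Choose the constant $\Lambda$ so that $x(j)\le x(0)-s-1$ for $j\in[k]\setminus J$. Then choose the constant $\Lambda'$ so that $x(j)\ge1$ for $0\le j\le k$. As $x-\hat w$ has degree at most $2h+2$, we have $x^\top\hat y=w^\top y$.

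Apply Lemma 3 to these tests with $\mu=\eta/2$.

*Part (i).* Use (5). At $x_j$, the piece $c_j$ exceeds all others by at least $\eta$, and it satisfies the inequalities of $K_j$ with slack at least $\eta$. At the point $x$ of a clause, some $j\in J$ has
$$(c_j-c_0)^\top x=\delta(w^\top y_j-t_j+\theta/2)\ge\delta\theta/2>\mu.$$
Also $c_*^\top x<0<c_0^\top x$. So only $c_1,\dots,c_k$ can be within $\mu$ of the maximum, and they lie in $K_+$ with slack at least $\frac12$. Lemma 3(iii) applies.

*Part (iii).* Replace each $c_j$, $j\in[k]$, by the two pieces given by $y_j=\pm(L,\dots,L)$. For every clause and $j\in J$, one of them has $w^\top y_j\ge L\ge t_j$. Both lie in $K_j$, so the argument of part (i) applies again.

*Part (ii).* A valid $m$-tuple has, for each $0\le j\le k$, a piece $c_j=\lambda_j(p_j+z_j)\in K_j$ that is active at $x_j$. By (C1) at the constant polynomial $-1$, the one remaining piece has $c[0]<0$, so it is not in $K_+$.

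We have $c_i^\top x_j=\lambda_i(1+O(\eta))$ for $0\le i,j\le k$. Since $c_j$ is active at $x_j$, all ratios $\lambda_i/\lambda_j$ are $1+O(\eta)$. Rescale the tuple so that $\lambda_0=1$, and let $\delta y_j$ be the last $s$ coordinates of $z_j$. Then
$$c_0=p_0+O(\eta),\qquad c_j=p_j+\delta\hat y_j+O(\eta),\qquad\|\delta y_j\|_\infty<1.$$
At the point $x$ of a clause, an active piece lies in $K_+$, so it is $c_j$ for some $j\in[k]$. Hence
$$0\le(c_j-c_0)^\top x=x(j)-x(0)+\delta w^\top y_j+O(\eta).$$
For $j\notin J$, the right-hand side is at most $-1+O(\eta)<0$. So $j\in J$, and $w^\top y_j\ge t_j-\theta/2-O(\kappa)\ge t_j-\theta$ for small $\kappa$. ∎

### B. Proof of Proposition 8

Let $d=3$, and let $G$ be the grid from the proof of Theorem 1(a). Let $Z$ be the set of solutions of three independent equations $c^\top x=1$ with $c\in G$. Let $Z'$ be the set of averages of three points of $Z$. These sets have size $O(\epsilon^{-O(1)})$.

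Enumerate the finitely many oriented combinatorial types of 3-polytopes with at most $m$ facets. For each type, look for a label $w\in Z$ for every vertex and a label $(c_i,z_i)\in G\times Z'$ for every facet $i$. Whenever $w,w'$ label consecutive vertices of facet $i$, and $j$ is the facet across that edge, require
$$\begin{gathered}c_i^\top z_i=c_i^\top w=c_i^\top w'=c_j^\top w=c_j^\top w'=1>c_j^\top z_i,\qquad\det(z_i,w,w')>0,\\ c_i^\top A_qx<0\quad\text{for all }q\text{ and all }x\in\mathcal H_q\cap\operatorname{conv}\{z_i,w,w'\}.\end{gathered}\tag{6}$$

If an $\epsilon$-robust tuple exists, then some tuple in $G^m$ is valid. Its polytope $\{V\le1\}$ provides such labels, with $z_i$ the average of three distinct vertices of facet $i$.

Conversely, take any labels satisfying (6), let $V(x)=\max_ic_i^\top x$, and suppose that $c_i^\top x=V(x)=1$. Around facet $i$, the vectors $w-z_i$ always turn in the same direction, by angles in $(0,\pi)$, and return to their starting position. The sectors between them therefore cover the plane $c_i^\top x=1$. So, for some edge of the facet,
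$$x=z_i+\lambda(w-z_i)+\lambda'(w'-z_i),\qquad\lambda,\lambda'\ge0.$$
The inequality $c_j^\top x\le1$ gives $\lambda+\lambda'\le1$, so $x$ lies in the triangle in (6).

Thus $\{V=1\}$ is bounded, and (C2) holds on it. The function $V$ is positive somewhere on the unit sphere. If it were not positive everywhere on the sphere, it would take arbitrarily small positive values there, and $\{V=1\}$ would be unbounded. This proves (C1), and (C2) follows by homogeneity. Repeating pieces gives a valid $m$-tuple.

It remains to find the labels. Form a graph with a node for each vertex, edge and facet, and join each edge to its two vertices and its two facets. This graph is planar with $O(m)$ nodes, so it has treewidth $O(\sqrt m)$ [14, Chapter 7]. Let an edge node take as values the quadruples of labels that satisfy (6) on both sides of the edge, and require agreement with its four neighbors. The quadruples can be listed by linear programming. Dynamic programming over a tree decomposition then takes time $O(\epsilon^{-O(\sqrt m)})$.

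For $d=2$, enumerate polygons with at most $m$ sides. Label the sides by $c_i\in G$, and the vertices by solutions of two independent equations $c^\top x=1$ with $c\in G$. If side $i$ has endpoints $w,w'$, in either order, and $j$ is the other side at $w'$, require
$$c_i^\top w=c_i^\top w'=c_j^\top w'=1>c_j^\top w.$$
Require also the last condition of (6) on the segment $[w,w']$. Then $c_i^\top x=V(x)=1$ implies $x\in[w,w']$, and validity follows as before. Each condition involves only consecutive elements of a cycle, so the treewidth is bounded. ∎

### C. Proof of Lemma 9

We first let the $y_i$ range over $\mathbb R^d$ and add two kinds of equations:

- $v^\top y_i=0$ for each $v$ in a fixed rational basis of $(\mathbb Rp_i+E_i)^\perp$;
- $x^\top(y_j-y_i)=0$ for each neutral edge, with a fixed rational $x\in\mathcal N_{ij}$ orthogonal to $E_i+E_j$.

These equations hold when all $y_i\in E_i$. Conversely, suppose that they hold with error $O(\delta)$. The first kind puts $y_i$ within $O(\delta)$ of $t_ip_i+E_i$ for some $t_i$. The second kind, with connectivity, gives $t_i=t+O(\delta)$ for a common $t$. Subtracting $tp_i$ from every $y_i$ changes neither (3) nor (4).

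It thus suffices to prove the lemma for $y_i\in\mathbb R^d$, allowing also constraints
$$x^\top(y_j-y_i)\ge\tau,\qquad x\in\mathcal N_{ij}.\tag{7}$$

For an ordered edge $(i,j)$, $x\in\mathcal N_{ij}$ and $v\perp p_i$, define
$$x_\tau=x-\delta\tau\frac{p_j-p_i}{\|p_j-p_i\|^2},\qquad v_\sigma=v-\delta\sigma\frac{p_i}{\|p_i\|^2}.$$
Suppose that $c_l=p_l+\delta y_l$ for all $l$, that $y,v,\sigma,\tau$ are bounded, and that $x$ lies in a fixed compact subset of $\mathcal N_{ij}$. For small $\delta$, all pieces other than $c_i,c_j$ are below the maximum at $x_\tau$ by $\Omega(1)$. Moreover,
$$\begin{aligned}(c_j-c_i)^\top x_\tau&=\delta\big(x^\top(y_j-y_i)-\tau\big)+O(\delta^2),\\ c_i^\top v_\sigma&=\delta\big(v^\top y_i-\sigma\big)+O(\delta^2).\end{aligned}\tag{8}$$

*Tests.* Let $\Gamma$ be a large integer constant, and let $\delta$ be small in terms of $\Gamma$. The cones
$$K_j=\{\lambda(p_j+z):\lambda>0,\ z\perp p_j,\ \|z\|_\infty<\Gamma\delta\}$$
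are then pairwise disjoint. Impose the following tests.

1. For each ordered edge $(i,j)$, fix a rational $x\in\mathcal N_{ij}$ and impose $[x_{-\Gamma};K_j]$. For each $j$, denote one of these points $x_{-\Gamma}$ by $x^j$.
2. For (3), impose $(x^i,v_{\sigma+\Gamma\delta})$.
3. For (4), impose $(x_{\tau-\Gamma\delta},v_{\sigma+\Gamma\delta})$.
4. For (7), impose $[x_{\tau-\Gamma\delta};K_j]$.

Apply Lemma 3 with $\mu=\delta^2$.

*Part (i).* Take $c_l=p_l+\delta y_l$. Then $V(z)\ge\Omega(1)\|z\|$. For large $\Gamma$, each $c_j$ lies in $K_j$ with slack $\Omega(\delta)$, and in test 1 it exceeds the other pieces by at least $\delta$.

In tests 2–4, the error constants in (8) are independent of $\Gamma$ once $\Gamma\delta\le1$. So, for large $\Gamma$:

- $v^\top y_i\le\sigma$ implies $c_i^\top v_{\sigma+\Gamma\delta}\le-\delta^2$;
- $x^\top(y_j-y_i)\ge\tau$ implies that $c_j$ exceeds $c_i$ at $x_{\tau-\Gamma\delta}$ by more than $\delta^2$.

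In test 3 we also have $c_j^\top v_{\sigma+\Gamma\delta}=-1+O(\delta)$. Hence all tests are passed with margin $\delta^2$.

*Part (ii).* By test 1, a valid $m$-tuple has exactly one piece $c_j=\lambda_j(p_j+O(\delta))$ in each $K_j$. For an ordered edge $(i,j)$, this piece is active at $x_{-\Gamma}$. Since $p_i^\top x=p_j^\top x>0$, we get $\lambda_j\ge(1-O(\delta))\lambda_i$. The graph of $P$ is connected, so after a common rescaling $c_l=p_l+\delta y_l$ with $y$ bounded. Thus (8) applies.

Tests 2 and 4 give (3) and (7) with error $O(\delta)$. In test 3, either $c_i$ or $c_j$ is active. These two cases give the first and the second alternative of (4), respectively, with error $O(\delta)$. ∎

### D. Proof of Proposition 10

We may assume that $n$ is larger than any given constant. For an integer $D$, let $\mathcal D=\{1/D,2/D,\dots,1\}$. Below, $\kappa>0$ is a small rational constant.

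**Part (a).** Let $k=m-1$ and $D=n$, and identify the vertices of the graph with $\mathcal D$.

*Frame.* Let $\psi(t)=(t,t^2,\dots,t^d)$ and $p_j=\psi(j)-o$ for $0\le j\le k$, where $o$ is a rational interior point of $\operatorname{conv}\{\psi(0),\dots,\psi(k)\}$. For distinct $i,j\in[k]$, the vectors $\psi'(i)$, $p_i-p_0$ and $p_j-p_0$ are independent, by Hermite interpolation with cubics. Since $d\ge4$, we can choose $o$ outside finitely many 3-dimensional affine subspaces so that
$$p_0,\ p_i,\ p_j,\ \psi'(i)\quad\text{are linearly independent.}\tag{9}$$
Let $E_0=\{0\}$. For $j\in[k]$, let $E_j$ consist of the vectors
$$y_j=a_j\psi'(j)+\kappa b_j(p_j-p_0),\qquad a_j,b_j\in\mathbb R.$$
Identify $x$ with the polynomial $x^\top\psi(t)$, taken modulo additive constants. Then
$$x^\top y_j=a_jx'(j)+\kappa b_j\big(x(j)-x(0)\big).$$
The polynomial $-(t-i)^2(t-j)^2$ shows that every pair $ij$ is an edge. For $i=0$, it is orthogonal to $E_j$. So the edges $0j$ are neutral, and we have a frame.

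*Forcing discrete values.* For $j\in[k]$ and $\alpha\in\mathcal D$, impose
$$1/D\le a_j\le1,\qquad b_j\ge\alpha^2+2\alpha(a_j-\alpha),\tag{10}$$
$$b_j\le\alpha^2+3(a_j-\alpha)\quad\text{or}\quad a_j\le\alpha-1/D.\tag{11}$$
The constraints (10) have type (3), because $p_j\notin E_j$. Constraint (11) has type (4) on the ordered edge $(j,0)$. Indeed, by (9) we can choose $v$ with $v^\top p_j=0$, $v^\top p_0=-1$ and $v^\top\psi'(j)=-3\kappa$. Let $x=-t^2(t-j)^2+\kappa t(t-j)\in\mathcal N_{0j}$. Then $v^\top y_j=\kappa(b_j-3a_j)$ and $x^\top(y_0-y_j)=-\kappa ja_j$.

All points $(a_j,b_j)=(a,a^2)$ with $a\in\mathcal D$ satisfy (10) and (11). Conversely, suppose that these constraints hold with error $\omega<1/(2D)$. Let $\alpha$ be the least element of $\mathcal D$ with $a_j\le\alpha+\omega$. The second alternative of (11) fails even with this error, so
$$2\alpha(a_j-\alpha)-\omega\le b_j-\alpha^2\le3(a_j-\alpha)+\omega .$$
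As $3-2\alpha\ge1$, this gives $a_j\ge\alpha-2\omega$. Hence $(a_j,b_j)=(\alpha,\alpha^2)+O(\omega)$.

*Encoding the graph.* For distinct $i,j\in[k]$, and for $\alpha,\alpha'\in\mathcal D$ that are equal or nonadjacent, impose
$$b_i-2\alpha a_i+\alpha^2\ge D^{-2}\quad\text{or}\quad(b_j-2\alpha'a_j+\alpha'^2)-(b_i-\alpha^2)\ge D^{-2}.\tag{12}$$
To write this as (4), use (9) to choose $v$ with $v^\top p_i=0$, $v^\top p_j=-1$, $v^\top p_0=1$ and $v^\top\psi'(i)=2\kappa\alpha$. Then $v^\top y_i=\kappa(2\alpha a_i-b_i)$, and $v$ can be taken bounded. Let
$$x=-\frac{(t-i)^2(t-j)^2}{i^2j^2}-2\kappa\alpha'\,\frac{t(t-i)^2(t-j)}{j(j-i)^2}.$$
We have $x(0)=-1$, $x(i)=x(j)=x'(i)=0$ and $x'(j)=-2\kappa\alpha'$. Hence $x^\top(y_j-y_i)=\kappa(b_j-2\alpha'a_j-b_i)$. For small $\kappa$, these vectors $x$, with $0\le\alpha'\le1$, form a compact subset of $\mathcal N_{ij}$.

Suppose that $a_l\in\mathcal D$ and $b_l=a_l^2$ for all $l$. The first alternative of (12) holds if $a_i\ne\alpha$. The second holds if $a_i=\alpha$ and $a_j\ne\alpha'$. If $(a_i,a_j)=(\alpha,\alpha')$, both fail by $D^{-2}$.

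Now apply Lemma 9 with $\delta=n^{-3}$. A $k$-clique gives an exact solution, and a solution with error $O(\delta)$ rounds to a $k$-clique. We have $1/\epsilon=O(n^6)$ and $|\mathcal F|=O(n^2\log n)$.

**Part (b).** Let $D=n^2$. List the elements of each set $S_{ij}$, with repetitions if needed, indexed by $\mathcal D$.

*Frame.* Take the lattice points $z\in\{0,\dots,2k-1\}^2$. Call $z$ a *node* if its coordinates are (even, even), a *horizontal wire* if they are (odd, even), a *vertical wire* if they are (even, odd), and an *anchor* if they are (odd, odd). Add the anchors $(2k-1+l,2k-1)$ for $1\le l\le m-4k^2$, so that there are $m$ points. The node $(2i-2,2j-2)$ represents $S_{ij}$.

Let $\Phi(\xi)=\xi_1^2-\xi_1\xi_2+\xi_2^2$. Define $\tilde p_z\in\mathbb R^3$ by
$$\tilde p_z^\top(\xi,1)=\Phi(\xi)-\Phi(\xi-z)\qquad(\xi\in\mathbb R^2).$$
These points lie on a paraboloid and are the vertices of a 3-polytope. Let $p_z=\tilde p_z-o$ for a rational interior point $o$.

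In the metric given by $\Phi$, the lattice $\mathbb Z^2$ is the regular triangular lattice. The neighbors of $z$ are $z\pm(1,0)$, $z\pm(0,1)$ and $z\pm(1,1)$. The midpoint $\xi$ of two neighbors $z,z'$ is closer to them than to any other lattice point, so $(\xi,1)\in\mathcal N_{zz'}$.

Let $E_z=\{0\}$ for anchors. For the other points, let $E_z$ consist of the vectors $y_z=a_z\ell_z$, where
$$\ell_z^\top(\xi,1)=\begin{cases}2(\xi_1-z_1)-2(\xi_2-z_2)&\text{for nodes,}\\2(\xi_1-z_1)&\text{for horizontal wires,}\\2(\xi_2-z_2)&\text{for vertical wires.}\end{cases}$$
Evaluating at midpoints shows that the following edges are neutral whenever both endpoints are present:

- from a node $z$ to $z+(1,1)$;
- from a horizontal wire $z$ to $z\pm(0,1)$;
- from a vertical wire $z$ to $z\pm(1,0)$;
- between neighboring anchors.

They connect all points, so we have a frame.

For a node $z$ and a neighbor $z'$, the nonzero vector $\ell_z$ is orthogonal to $(z,1)$, whereas $p_{z'}-p_z$ is not. Choosing $o$ outside finitely many planes therefore makes $p_z,p_{z'},\ell_z$ independent. So the first alternative of (4) on the ordered edge $(z,z')$ can be any upper or lower bound on $a_z$.

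*Forcing discrete values.* For each node $z$, impose $1/D\le a_z\le1$ and, for $\alpha\in\mathcal D$,
$$a_z\ge\alpha\quad\text{or}\quad a_z\le\alpha-1/D.\tag{13}$$
This has type (4) on the edge to the anchor $z'=z+(1,1)$. Indeed, take $x=(\xi,1)$ with $\xi=z+(\frac12+\kappa,\frac12-\kappa)$. Then $x\in\mathcal N_{zz'}$ and $x^\top(y_{z'}-y_z)=-4\kappa a_z$.

Every $a_z\in\mathcal D$ satisfies these constraints. If they hold with error $\omega<1/(2D)$, then the least $\alpha\in\mathcal D$ with $a_z\le\alpha+\omega$ satisfies $|a_z-\alpha|\le\omega$.

*Encoding the inequalities.* Let $z'$ be a wire between two nodes, and let $z$ be one of them. At the point $x=(\frac{z+z'}2,1)$, we have $x^\top y_z=\chi a_z$ and $x^\top y_{z'}=\chi'a_{z'}$ with $\chi,\chi'\in\{\pm1\}$. Here $\chi'=-1$ for the left or lower node, and $\chi'=1$ for the right or upper node.

For $\alpha\in\mathcal D$, take the pair with index $\alpha$ in the set represented by $z$. Let $u$ be its first component if $z'$ is horizontal, and its second component otherwise. Put $f=-u/(nD)\in[-1/D,0]$, and impose the constraint of type (4)
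$$\chi a_z\ge\chi\alpha+1/D\quad\text{or}\quad\chi'a_{z'}-\chi a_z\ge\chi'f-\chi\alpha.\tag{14}$$

Suppose that $a_z\in\mathcal D$ and $a_{z'}\in[-1/D,0]$. If $\chi a_z>\chi\alpha$, the first alternative holds. If $\chi a_z<\chi\alpha$, the second holds, since $|a_{z'}-f|\le1/D$. For $a_z=\alpha$ and any $a_{z'}$, constraint (14) reduces to $\chi'a_{z'}\ge\chi'f$. So, if the left or lower node selects the component $u_-$ and the other node selects $u_+$, the wire must satisfy
$$-\frac{u_+}{nD}\le a_{z'}\le-\frac{u_-}{nD}.\tag{15}$$
This is possible exactly when $u_-\le u_+$.

A grid tiling therefore gives an exact solution, with the unused wires set to zero. Apply Lemma 9 with $\delta=n^{-4}$. A solution with error $O(\delta)$ selects a pair at each node by (13), and satisfies (15) with error $O(\delta)$. Since $1/(nD)=n^{-3}$, the selected pairs form a grid tiling. We have $1/\epsilon=O(n^8)$ and $|\mathcal F|=O(n^2\log n)$. ∎
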